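# Faster Local Search: A Clean 1 − 1/e for Maximum Coverage over a Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic, combinatorial $(1-1/e)$-approximation algorithm for weighted maximum coverage over a matroid that runs in time $\tilde O(su)$. Here the input lists $s$ sets of size at most $u$, and arithmetic operations and independence queries count as single steps. In the same model, the algorithm of Filmus and Ward takes time $\tilde O(n^3s^2u)$, where $n$ is the rank. More recent fast algorithms all lose an $\epsilon$ in the ratio. Our algorithm has no such loss, and its dependence on $s$ and $u$ is optimal up to logarithmic factors.

The algorithm is a non-oblivious local search that passes through logarithmically many potential functions. It charges a growing toll for reducing the coverage of an element, which makes it cheap to maintain all marginal values exactly. An averaging argument takes the place of partial enumeration.

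Given a rank oracle, the running time becomes nearly linear in the total size of the sets. With an independence oracle the same holds in expectation, for a randomized variant whose output always meets the ratio $1-1/e$.

**Keywords and phrases** approximation algorithms; maximum coverage; matroids; local search; running time

## 1 Introduction

An instance of *maximum coverage over a matroid* consists of a weighted universe $U$, a family $\mathcal F$ of subsets of $U$, and a matroid $\mathfrak m$ on $\mathcal F$. The task is to choose an independent collection of sets whose union is as heavy as possible. We write $s$ for the number of sets, $u$ for the size of the largest one, $N\le su$ for their total size, and $n$ for the rank of $\mathfrak m$.

For uniform matroids the problem is well understood. The greedy algorithm has ratio $1-1/e$ and can be implemented in time $\tilde O(N)$. Feige [13] proved that no larger constant is attainable in polynomial time unless $\mathsf P=\mathsf{NP}$.

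For general matroids, greedy guarantees only $1/2$. Calinescu, Chekuri, Pál and Vondrák [8] recovered the ratio $1-1/e$ by continuous methods. Filmus and Ward [15] then obtained it by a deterministic local search running in time $\tilde O(n^3s^2u)$. Much faster algorithms have appeared since, but their ratio is $1-1/e-\epsilon$. The standard way to remove the $\epsilon$ is to take $\epsilon=O(1/n)$ and repeat the algorithm for each of the $s$ guesses of one optimal set. This leaves open whether the *clean* ratio $1-1/e$ can be had for every matroid at roughly the cost of reading the input.

### 1.1 Our contribution

Our main result, Theorem 12, is a deterministic algorithm with approximation ratio at least $1-1/e+1/(50sn^7)$ and running time
$$O\big((N+s\min\{n,u\})\log^5N\big)=\tilde O(su).$$
It works for every matroid given by an independence oracle and for arbitrary non-negative real weights. As in [15], an arithmetic operation or an oracle call counts as one step. The algorithm only ever holds integral solutions, and it rests on three ideas.

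The first is to *change the potential*. We split the potential of Filmus and Ward, in a truncated form, into a geometrically decaying series $f_1+f_2+\cdots$. We then run one phase of local search for each of $f_L,\dots,f_1$, where $L=O(\log N)$. A phase need not come close to a local optimum. It may stop once its violation of local optimality is no larger than the progress it has already made.

The second is to spend this allowance on *tolls*. Removing a set from the solution costs a toll on each of its lightly covered elements, and a toll grows each time it is paid. As a result, the marginal value of each element changes only polylogarithmically often.

The third is to *average over the guesses* of partial enumeration. We show that if the search is about to end with ratio very close to $1-1/e$, then each optimal set can be exchanged into the solution at almost no loss. One maximum-weight base computation over all such exchanges then finds enough improvement to absorb the accumulated error.

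Theorem 14 reduces the running time to $\tilde O(N)$ in two settings: deterministically with a rank oracle, and in expectation with an independence oracle.

### 1.2 Comparison with existing algorithms

The table lists the closest results. The three middle rows apply to all monotone submodular functions and count queries. Our algorithm needs the sets to be given explicitly.

| Algorithm | Ratio | Cost | Type |
|---|---|---|---|
| Filmus and Ward [15] | $1-1/e$ | $\tilde O(n^3s^2u)$ time | deterministic |
| Terao [25] | $1-1/e-\epsilon$ | $\tilde O(s)\,2^{O(1/\epsilon)}$ queries | deterministic |
| Terao [25] | $1-1/e-\epsilon$ | $\tilde O(s)\,\mathrm{poly}(1/\epsilon)$ queries | randomized |
| Poisson process [18, 23] | $1-1/e-\epsilon$ | $O(sn\log(1/\epsilon))$ multilinear queries | randomized |
| Theorem 12 | $1-1/e$ | $\tilde O(N+s\min\{n,u\})$ time | deterministic |
| Theorem 14(b) | $1-1/e$ | $\tilde O(N)$ expected time | zero-error |

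For partition matroids, the Poisson process needs only $O(s\log(1/\epsilon))$ evaluations of the multilinear extension [18]. Even there the guarantee holds only in expectation, and partial enumeration makes the cost quadratic in $s$. To our knowledge, a clean $1-1/e$ in time $\tilde O(su)$ was not previously known for partition matroids, even with randomization.

### 1.3 Future work

When the set sizes are very uneven, $s\min\{n,u\}$ can be much larger than $N$. We do not know whether a deterministic algorithm with only an independence oracle can reach time $\tilde O(N)$ on such instances.

### 1.4 Paper organization

Section 2 reviews earlier work and the ideas we take from it. Section 3 defines the potentials and the tolls, and describes one phase. Section 4 analyzes a phase and then assembles the full algorithm. The appendix contains the calculations for our coefficients, a lower bound on the running time, and the two variants.

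## 2 Related work

Chekuri and Kumar [11] studied coverage under group budgets, and the pipage rounding of Ageev and Sviridenko [1] gives $1-1/e$ for partition matroids. Non-oblivious local search goes back to Alimonti [2] and to Khanna et al. [20]. Coefficients like those of [15] also occur in Gairing's work on covering games [17]. Filmus and Ward [16] extended their method to monotone submodular functions, and Buchbinder and Feldman [7] gave a deterministic version with ratio $1-1/e-\epsilon$.

Badanidiyuru and Vondrák [4] began the study of fast $(1-1/e-\epsilon)$-approximations. Nearly linear algorithms followed for several classes of matroids [12, 19]. For general matroids, Kobayashi and Terao [22] obtained a subquadratic query bound and Terao [25] a nearly linear one.

The closest antecedent of our changing potentials is the Poisson process of Ganz Rozenman, Kulik, Schwartz and Singh [18]. It makes random exchanges guided by a time-dependent objective, and its error decays exponentially. Time-dependent objectives were used earlier by Feldman [14]. Our recurrence can be read as an implicit discretization of such a process, using the birth–death operator from Stein's method for the Poisson distribution [5]. Our proofs do not rely on this interpretation.

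We also borrow several tools. Decreasing thresholds come from [4], and stored exchange prices from streaming local search [9]. The protected local search of [25] works in passes during which gains only fall and losses only rise, and judges the starting base by the progress of the pass. Our passes share both features. Linearized local optimality conditions are used in [7]. The tolls are an instance of multiplicative weights [3], and binary search in a circuit is from [10, 24]. Our final step is motivated by partial enumeration [21, 8].

## 3 Local search with changing potentials and tolls

The input consists of:

- a universe $U$ with weights $w\colon U\to\mathbb R_{\ge0}$;
- a family $\mathcal F$ of $s$ non-empty subsets of $U$, listed explicitly, with maximum size $u$ and total size $N$;
- an independence oracle for a matroid $\mathfrak m$ of rank $n$ on $\mathcal F$.

We delete all loops of $\mathfrak m$, and then all elements that lie in no set. We add to every set a *private* element of weight zero, which at most doubles $u$ and $N$. Unless all weights vanish, we scale them so that the heaviest set has weight $1$. Fix an optimal base $O=\{O_1,\dots,O_n\}$ and put $\mathrm{OPT}=w(\bigcup O)$. Then $1\le\mathrm{OPT}\le n$ and $|U|\le N$.

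For $S\subseteq\mathcal F$, let $h_x(S)$ be the number of sets in $S$ that contain $x$. We write $h_x$ when $S$ is clear. Functions on $\mathcal F$ are extended to collections of sets by summation.

For a base $S$ and $B\in\mathcal F$, let $C_S(B)$ be the minimal subset of $S$ that spans $B$. If $B\in S$, this is $\{B\}$. Otherwise it consists of the sets $A\in S$ for which $S-A+B$ is a base. If $S$ is sorted by decreasing key and $B\notin S$, then a member of $C_S(B)$ with least key is the last set of the shortest prefix that spans $B$. Binary search finds it with $O(\log N)$ queries.

We use the parameters
$$\epsilon=\frac1{50sn^7},\qquad L=\lceil\log_2(4/\epsilon)\rceil,\qquad \eta=\frac{\epsilon}{4L},\qquad D=\min\{2n,(L+2)u\}.$$
Both $L$ and $\log(1/\eta)$ are $O(\log N)$.

**Potentials.** Let $\beta_0(0)=1$ and $\beta_0(h)=0$ for $h\neq0$. For $k\ge1$, let $\beta_k$ vanish outside $\{0,\dots,L-1\}$ and satisfy
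$$(h+3)\beta_k(h)-h\beta_k(h-1)-\beta_k(h+1)=\beta_{k-1}(h)\qquad(0\le h<L).\tag{1}$$
This tridiagonal system is strictly diagonally dominant, so it has a unique solution, computable in $O(L)$ operations. Define
$$\gamma_k=\beta_k(0),\qquad \alpha_k(h)=\sum_{i=0}^{h-1}\beta_k(i),\qquad f_k(S)=\sum_{x\in U}w(x)\,\alpha_k(h_x(S)).$$
Thus $f_0(S)=w(\bigcup S)$ is the true objective. The next four lemmas are proved in Section A.1.

▶ **Lemma 1.** *For all $k\ge0$, we have $2^{-k}\ge\beta_k(0)\ge\beta_k(1)\ge\cdots\ge0$.*

▶ **Lemma 2.** *We have $\gamma_1+\cdots+\gamma_L\ge1-1/e-\epsilon/2$.*

▶ **Lemma 3.** *Let $r_k(h)=0$ for $h\le L$, and $r_k(h)=L\beta_k(L-1)$ for $h>L$. For all $k\ge1$ and $h\ge0$,*
$$\alpha_{k-1}(h)=\alpha_k(h)+h\beta_k(h-1)+\gamma_k-\beta_k(h)+r_k(h).$$

▶ **Lemma 4.** *Let $\mu=1/(4n^4)$. For $1\le h\le n$, we have $\beta_1(h-1)-\beta_1(h)+r_1(h)\ge\mu$.*

When $k$ is fixed, we drop it from $f_k$ and $\beta_k$. The *marginal value* of a set $A$ at a base $S$ is
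$$m_S(A)=\begin{cases}\sum_{x\in A}w(x)\beta(h_x-1)&\text{if }A\in S,\\ \sum_{x\in A}w(x)\beta(h_x)&\text{if }A\notin S.\end{cases}$$
By Lemma 1, every base has $0\le f(S)\le n$, and
$$f(S-A+B)\ge f(S)+m_S(B)-m_S(A)\qquad(A\in S,\ B\notin S).\tag{2}$$

**Tolls.** Adding or removing one set may change the marginal value of every other set. Tolls prevent this from happening too often. During a phase, each element $x$ carries a toll $t_x$. The *bid* of $B\in\mathcal F$ and the *price* of $A\in S$ are
$$b(B)=\sum_{x\in B}w(x)\beta(h_x),\qquad p(A)=m_S(A)+\sum_{x\in A:\ h_x\le L}t_x.$$
Note that $b(B)=m_S(B)$ for $B\notin S$, and $b(A)\le p(A)$ for $A\in S$.

The operation Exchange$(A,B)$ first multiplies $t_x$ by $1+1/(2L)$ for each $x\in A$ with $h_x\le L$. It then replaces $S$ by $S-A+B$. We call the exchange *legal* if $B\notin S$, $A\in C_S(B)$ and $b(B)>p(A)$.

A phase started at $S_{\rm in}$ measures its progress by
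$$\Gamma(S)=f(S)-f(S_{\rm in})+\eta.$$
It is divided into *passes*, and each pass into *sweeps* with decreasing thresholds. Within a pass we use pessimistic copies $\hat b$ and $\hat p$ of the bids and prices, which move in one direction only.

**Algorithm 1** Phase$(k,S_{\rm in})$

1. Set $S\leftarrow S_{\rm in}$, and $t_x\leftarrow\eta/(2LN)$ for all $x$.
2. *Begin a pass.* Set $T\leftarrow S$, $\hat b\leftarrow b$ and $\hat p\leftarrow p$.
3. For $\theta=1/2,1/4,\dots$, ending with the first value that is at most $\eta/n$, sweep over all $B\in\mathcal F$:
   - Let $A\in C_S(B)$ minimize $\hat p$.
   - If $\hat b(B)-\hat p(A)>\theta$, perform Exchange$(A,B)$ and set $\hat p(B)\leftarrow\hat p(A)$. Then set $\hat b\leftarrow\min(\hat b,b)$ on $\mathcal F$, and $\hat p\leftarrow\max(\hat p,p)$ on $S$.
4. If $f(S)-f(T)\le\Gamma(T)/(4D)$, return $T$. Otherwise go to step 2.

Whenever a set is tested we have $\hat b\le b$ and $\hat p\ge p$. Hence the test fails for $B\in S$, and every exchange is legal.

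## 4 Analysis of the algorithm

We measure how far a base $S$ is from local optimality by
$$\mathrm{gap}_k(S)=\sum_{x\in\bigcup O}w(x)\beta_k(h_x)-m_S(S).$$
Here $m_S(S)=\sum_xw(x)h_x\beta_k(h_x-1)$. The recurrence (1) is designed so that a small gap lets us pass from $f_k$ to $f_{k-1}$.

▶ **Lemma 5.** *For every base $S$ and every $k\ge1$,*
$$f_{k-1}(S)\ge f_k(S)+\gamma_k\mathrm{OPT}-\mathrm{gap}_k(S)+\sum_xw(x)r_k(h_x).$$

**Proof.** Apply Lemma 3 with $h=h_x$, multiply by $w(x)$, and sum over $x$. For $x\notin\bigcup O$, discard the term $\gamma_k-\beta_k(h_x)$, which is non-negative by Lemma 1. ◀

Next we show that the tolls are paid for by the progress of the phase.

▶ **Lemma 6.** *A legal exchange increases $f$ by at least $b(B)-p(A)$. After any sequence of legal exchanges starting from step 1, we have $\eta\le\Gamma(S)\le n+1$ and*
$$p(S)\le m_S(S)+\Gamma(S)/2.$$
*Moreover, each toll is raised at most $R=O(\log^2N)$ times.*

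**Proof.** Let $\tau$ be the sum of the tolls included in $p(A)$. By (2), the exchange increases $f$ by at least $b(B)-p(A)+\tau$. It increases $2L\sum_xt_x$ by exactly $\tau$. The inequality $2L\sum_xt_x\le\Gamma(S)$ holds initially, so it holds throughout.

Each toll occurs in at most $L$ prices, which gives the bound on $p(S)$. The bounds on $\Gamma$ hold because $f$ only increases and lies in $[0,n]$. Finally, a toll raised $j$ times satisfies $(1+1/(2L))^j\eta/N\le n+1$, and so $j=O(L\log N)$. ◀

The following lemma says that a pass with little progress must have started from a nearly stable base. The difficulty is that one exchange can destroy many other profitable exchanges, both by changing marginal values and by changing circuits.

▶ **Lemma 7.** *Suppose that a pass starts at $T$, with prices $p$, and ends at $T'$. Then*
$$\sum_{x\in\bigcup O}w(x)\beta(h_x(T))-p(T)\le2D\big(f(T')-f(T)\big)+\eta.$$

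**Proof.** Partition $\bigcup O$ into parts $P_i\subseteq O_i$, some of which may be empty. At any moment of the pass, let $a_i$ be the least value of $\sum_{x\in P_i}w(x)\beta(h_x)$ over the bases visited so far in the pass. Then $a_i\le\hat b(O_i)$. For $\lambda\ge0$, define
$$S_\lambda=\{A\in S:\hat p(A)>\lambda\},\qquad O_\lambda=\{O_i:a_i>\lambda\},$$
$$G=\int_0^\infty\big(\operatorname{rank}(S_\lambda\cup O_\lambda)-|S_\lambda|\big)\,d\lambda.$$
Since $O_\lambda$ is independent, $G\ge\sum_ia_i-\hat p(S)$. At the start of the pass, this lower bound is the left-hand side of the lemma. We track how $G$ decreases.

*Step 1: spans only grow.* Let $\pi(B)=\min\{\hat p(A):A\in C_S(B)\}$. Then $S_\lambda$ spans $B$ if and only if $\lambda<\pi(B)$.

Consider replacing $A$ by $B$, where $B$ inherits the value $\hat p(A)$. For $\lambda\ge\hat p(A)$, the set $S_\lambda$ is unchanged. For $\lambda<\hat p(A)$, it spans $B$, so the independent set $S_\lambda-A+B$ has the same size and the same span. The replacement therefore changes neither $\pi$ nor $G$. The updates that follow it raise $\hat p$ and lower $\hat b$. Hence $\hat b(B)-\pi(B)$ never increases during the pass, for any $B$.

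This difference is initially at most $1$. It is at most $\theta$ once $B$ has been handled in the sweep with threshold $\theta$, since either the test failed or $B$ entered $S$. Consequently the property
$$O_{\lambda+\sigma}\subseteq\operatorname{span}(S_\lambda)\quad\text{for all }\lambda\ge0\tag{3}$$
holds with $\sigma=2\theta$ throughout that sweep, and with $\sigma=\eta/n$ at the end of the pass. It is preserved when any $a_i$ is lowered or any $\hat p(A)$ is raised.

*Step 2: under (3), one such update decreases $G$ by at most $\sigma$.* Suppose that $a_i$ is lowered from the value $a$. The integrand changes by at most $1$, and only for $\lambda<a$. For $\lambda<a-\sigma$ it does not change, because $S_\lambda$ spans $O_i$.

Suppose instead that $\hat p(A)$ is raised from the value $q$. The integrand changes by at most $1$, and only for $\lambda\ge q$. Let $\lambda\ge q+\sigma$. Before the update, $S_\lambda\cup O_\lambda$ lies in the span of $S_q$. This span does not contain $A$, since $S$ is independent and $A\notin S_q$. Adding $A$ to $S_\lambda$ therefore increases both the rank and the size by $1$, and the integrand is unchanged.

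*Step 3: an exchange causes at most $D$ updates.* There are only $2n$ values $a_i$ and $\hat p(A)$ in all. For the other bound, note that $a_i$ falls only if $P_i$ meets $B$. This happens for at most $u$ indices, as the parts are disjoint.

The price of a set $A'\in S-A$ rises only if $A'$ contains some $x\in A$ that had $h_x\le L+1$ before the exchange. Each such $x$ lies in at most $L$ sets of $S-A$. Counting $B$ as well, there are at most $u+uL+1\le(L+2)u$ updates.

To conclude, an exchange with threshold $\theta$ decreases $G$ by at most $2D\theta$. By Lemma 6 it increases $f$ by more than $\theta$. So the whole pass decreases $G$ by at most $2D(f(T')-f(T))$. At the end of the pass, lower every $a_i$ to zero. This makes $G=0$, and by Step 2 it decreases $G$ by at most $n\cdot\eta/n=\eta$. ◀

▶ **Theorem 8.** *The base $T$ returned by* Phase$(k,S_{\rm in})$ *satisfies*
$$\mathrm{gap}_k(T)\le\Gamma(T)+\eta,\tag{4}$$
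*and consequently $f_{k-1}(T)\ge f_k(S_{\rm in})+\gamma_k\mathrm{OPT}-2\eta$.*

**Proof.** Apply Lemma 6 at the start of the last pass, and then Lemma 7 and the stopping rule. This gives
$$\mathrm{gap}_k(T)\le\frac{\Gamma(T)}2+2D\cdot\frac{\Gamma(T)}{4D}+\eta,$$
which is (4). Its right-hand side equals $f_k(T)-f_k(S_{\rm in})+2\eta$. Substituting into Lemma 5 proves the second claim. ◀

▶ **Corollary 9.** *Running phases $L,L-1,\dots,2$ in succession from any base gives a base $S$ with $f_1(S)\ge(1-1/e-\gamma_1-\epsilon)\mathrm{OPT}$.*

**Proof.** Chain the inequalities of Theorem 8. Then use $f_L\ge0$, Lemma 2, and $2L\eta\le\epsilon\,\mathrm{OPT}/2$. ◀

We now bound the cost of a phase.

▶ **Lemma 10.** *A phase takes time $O((N+s\min\{n,u\})\log^4N)$ and makes $O(s\min\{n,u\}\log^4N)$ independence queries.*

**Proof.** We maintain $f(S)$, the counts $h_x$, and all bids and prices exactly. For each $x$ we keep a list of the sets of $S$ that contain it. We keep $S$ in a balanced search tree ordered by $\hat p$. An exchange is processed as a removal followed by an insertion. Afterwards, $\hat b$ and $\hat p$ are updated for the incoming set and for the sets whose bid or price changed.

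Each removal of a set raises the toll of its private element. By Lemma 6, every set therefore enters and leaves $S$ only $O(R)$ times. Each time, each of its elements $x$ affects $O(L)$ prices, because $x$ contributes nothing to any price while $h_x>L$. There are thus $O(NRL)$ price updates, each taking time $O(\log N)$.

The contribution of $x$ to the bids changes only when $h_x$ moves between two values in $\{0,\dots,L\}$. Each downward move of this kind raises $t_x$. So there are at most $R$ downward moves and at most $R+L$ upward moves. Each move updates the bids of all sets containing $x$, for a total of $O(NR)$ updates. All maintenance together takes time $O(N\log^4N)$.

Every pass but the last multiplies $\Gamma$ by more than $1+1/(4D)$, so there are $O(D\log N)$ passes. A pass has $O(\log N)$ sweeps, and a sweep performs $s$ binary searches. Apart from maintenance, a pass thus uses $O(s\log^2N)$ time and queries. Since $D=O(\min\{n,u\}\log N)$, the lemma follows. ◀

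Running phase $1$ after Corollary 9 would give ratio $1-1/e-O(\epsilon)$. It remains to remove the error. From here on, all marginal values refer to $f_1$. The extra gain comes from bases that share a set with $O$.

▶ **Lemma 11.** *Every base $Y$ satisfies*
$$m_Y(O)-m_Y(Y)\ge f_1(Y)-f_0(Y)+\gamma_1\mathrm{OPT}+\mu\,w\Big(\bigcup(O\cap Y)\Big).$$

**Proof.** Let $W=\bigcup(O\cap Y)$ and $h_x=h_x(Y)$. An element of $W$ contributes at least $w(x)\beta_1(h_x-1)$ to $m_Y(O)$. Any other element of $\bigcup O$ contributes at least $w(x)\beta_1(h_x)$. Hence
$$m_Y(O)-m_Y(Y)\ge\mathrm{gap}_1(Y)+\sum_{x\in W}w(x)\big(\beta_1(h_x-1)-\beta_1(h_x)\big).$$
Bound $\mathrm{gap}_1(Y)$ from below using Lemma 5, and apply Lemma 4 to each $x\in W$. ◀

For a base $S$ and $B\in\mathcal F$, let $A_B\in C_S(B)$ minimize $m_S$, and define
$$S^B=S-A_B+B,\qquad g_S(B)=m_S(B)-m_S(A_B).$$
For $B\in S$, this means $S^B=S$ and $g_S(B)=0$. Let $S^+$ be the base $S^B$ for a set $B$ maximizing $g_S(B)$.

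Brualdi's theorem [6] states that for any two bases $Q$ and $S$, there is a bijection $\phi\colon Q\to S$ with $\phi(B)\in C_S(B)$ for all $B\in Q$. Together with (2), it gives
$$f_1(S^B)\ge f_1(S)+g_S(B),\qquad m_S(Q)-m_S(S)\le\sum_{B\in Q}g_S(B).\tag{5}$$

**Algorithm 2** Approx

1. Let $S$ be any base. For $k=L,\dots,2$, set $S\leftarrow$ Phase$(k,S)$.
2. Let $\xi=3n^2\epsilon$ and $\mathcal T=\{B\in\mathcal F:g_S(B)\ge-\xi\}$.
3. Find a base $Q$ maximizing $\sum_{B\in\mathcal T}m_{S^B}(Q)$.
4. Among the bases $S^B$ with $B\in\mathcal T$, let $X$ maximize $m_X(Q)-m_X(X)$.
5. Return the base of largest coverage among Phase$(1,S^+)$, Phase$(1,X^+)$, and all $S^B$ with $B\in\mathcal T$.

▶ **Theorem 12.** *For any matroid and any non-negative weights, Algorithm 2 returns a base covering weight at least*
$$\Big(1-\frac1e+\frac1{50sn^7}\Big)\mathrm{OPT}.$$
*It is deterministic, takes time $O((N+s\min\{n,u\})\log^5N)$, and makes $O(s\min\{n,u\}\log^5N)$ independence queries.*

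**Proof.** Put $z=\epsilon\,\mathrm{OPT}$ and $V=(1-1/e-\gamma_1)\mathrm{OPT}$. Then $\epsilon\le z\le n\epsilon$, and Corollary 9 gives $f_1(S)\ge V-z$. Suppose, for a contradiction, that every base considered in step 5 has coverage below $(1-1/e)\mathrm{OPT}+z$. Theorem 8 and $2\eta\le z$ then imply
$$f_1(S^+)<V+2z,\qquad f_1(X^+)<V+2z.\tag{6}$$

We first show that $O\subseteq\mathcal T$. By (5) and (6), $g_S(B)\le3z$ for every $B$. The base $S$ is itself considered in step 5, since $S\subseteq\mathcal T$. So Lemma 11 gives $m_S(O)-m_S(S)\ge-2z$. By (5), the $n$ numbers $g_S(O_i)$ sum to at least $-2z$. Each of them is therefore at least
$$-2z-3(n-1)z\ge-3nz\ge-\xi.$$

For every $B\in\mathcal T$, (5) gives $f_1(S^B)\ge V-z-\xi$. Lemma 11 then yields
$$m_{S^B}(O)-m_{S^B}(S^B)\ge-2z-\xi+\begin{cases}\mu\,w(B)&\text{if }B\in O,\\0&\text{otherwise.}\end{cases}$$
Sum this over $B\in\mathcal T$. As $O\subseteq\mathcal T$, the last terms add up to at least $\mu\,\mathrm{OPT}$. Replacing $O$ by $Q$ on the left can only increase the sum. Since $|\mathcal T|\le s$, the choice of $X$ ensures
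$$m_X(Q)-m_X(X)\ge\frac{\mu\,\mathrm{OPT}}s-2z-\xi.$$
By (5), some $B\in Q$ has $g_X(B)$ at least $1/n$ times this quantity. Therefore
$$f_1(X^+)\ge V-3z-2\xi+\frac{\mu\,\mathrm{OPT}}{sn}.$$
Comparing with (6), we obtain $\mu\,\mathrm{OPT}/(sn)<5z+2\xi\le11n^2z$. This says that $\epsilon>1/(44sn^7)$, a contradiction.

We turn to the running time. There are $L+1$ calls to Phase, and Lemma 10 bounds their cost. We show that everything else takes time $O(N\log N)$ and $O(s\log N)$ queries. The sets $A_B$, and hence $\mathcal T$, $S^+$ and (once $X$ is known) $X^+$, are found by binary search.

The bases $S^B$ can all be visited by one walk. For each $A\in S$, remove $A$; then insert and remove, one at a time, each $B\in\mathcal T$ with $A_B=A$; then restore $A$. Call the moment just after inserting $B$ a *stop*. At that moment the current collection is $S^B$. Every set enters and leaves $O(1)$ times, so the counts $h_x$ change $O(N)$ times in total.

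For step 3, we need $c(A)=\sum_{B\in\mathcal T}m_{S^B}(A)$ for every $A\in\mathcal F$. For each $x$, keep the sums of $\beta_1(h_x)$ and of $\beta_1(h_x-1)$ over the stops so far. Update these sums only when $h_x$ changes or when they are read, by adding the current value times the number of intervening stops. For a fixed $A$, the walk splits into $O(1)$ intervals on which $A$ stays inside or stays outside the collection. Reading the sums for all $x\in A$ at the ends of these intervals gives $c(A)$ in time $O(|A|)$. The greedy algorithm with weights $c$ then finds $Q$.

For steps 4 and 5, repeat the walk. If $Y$ is the current collection, then $f_0(Y)$, $m_Y(Y)$ and $m_Y(Q)$ are sums over $x$ of terms determined by $w(x)$, $h_x(Q)$, $h_x(Y)$ and $h_x(Y\cap Q)$. All three can be maintained in constant time per change of a count. ◀

## A Appendix

### A.1 Proofs omitted from Section 3

**Proof of Lemma 1.** We use induction on $k$, the case $k=0$ being clear. If $\beta_k$ had a negative minimum at $h$, the left-hand side of (1) would be at most $2\beta_k(h)<0$. This contradicts $\beta_{k-1}\ge0$.

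Let $\delta_k(h)=\beta_k(h)-\beta_k(h+1)$ for $h\ge0$. This is non-negative for $h\ge L-1$. Subtracting consecutive equations in (1) gives
$$(h+4)\delta_k(h)-h\delta_k(h-1)-\delta_k(h+1)=\delta_{k-1}(h)\qquad(0\le h\le L-2),\tag{7}$$
where the second term is absent for $h=0$. At a negative minimum of $\delta_k$, the left-hand side would be at most $3\delta_k(h)<0$, again a contradiction. Finally, $2\beta_k(0)\le3\beta_k(0)-\beta_k(1)=\beta_{k-1}(0)$. ◀

**Proof of Lemma 2.** The series $\bar\beta(h)=\sum_{k\ge1}\beta_k(h)$ converges by Lemma 1. Summing (1) over $k\ge1$ gives
$$(h+2)\bar\beta(h)-h\bar\beta(h-1)-\bar\beta(h+1)=\beta_0(h)\qquad(0\le h<L).$$
With $d(h)=h\bar\beta(h-1)-\bar\beta(h)$, this reads $d(h+1)-d(h)=\beta_0(h)$. Hence $d(0)=-\bar\beta(0)$, and $d(h)=1-\bar\beta(0)$ for $1\le h\le L$. The latter equation has the same form as the recurrence in [15].

The sum $\sum_{h=0}^Ld(h)/h!$ telescopes to $-\bar\beta(L)/L!=0$. It follows that $\bar\beta(0)=1-1/E$, where $E=\sum_{h=0}^L1/h!$. Now
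$$\frac1E-\frac1e\le e-E\le\frac1{L\cdot L!}\le2^{-L},\qquad \sum_{k>L}\gamma_k\le2^{-L}.$$
Since $2^{1-L}\le\epsilon/2$, the lemma follows. ◀

**Proof of Lemma 3.** Let $\Phi(h)=\alpha_k(h)+h\beta_k(h-1)+\gamma_k-\beta_k(h)$. Then $\Phi(0)=0$ and
$$\Phi(h+1)-\Phi(h)=(h+3)\beta_k(h)-h\beta_k(h-1)-\beta_k(h+1).$$
This equals $\beta_{k-1}(h)$ for $h<L$, equals $-L\beta_k(L-1)$ for $h=L$, and vanishes for $h>L$. Summing gives $\Phi(h)=\alpha_{k-1}(h)-r_k(h)$. ◀

**Proof of Lemma 4.** Equation (7) with $k=1$ gives $\delta_1(0)\ge1/4$, and $(h+4)\delta_1(h)\ge h\delta_1(h-1)$ for $1\le h\le L-2$. The same inequality holds for $h=L-1$, where (1) reads $3\delta_1(L-1)=(L-1)\delta_1(L-2)$. Thus, for $0\le h<L$,
$$\delta_1(h)\ge\frac6{(h+1)(h+2)(h+3)(h+4)}\ge\frac1{4(h+1)^4}.$$
If $1\le h\le\min\{L,n\}$, then $\delta_1(h-1)\ge\mu$. If $L<h\le n$, then $r_1(h)\ge\delta_1(L-1)\ge1/(4L^4)\ge\mu$. ◀

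### A.2 Optimality of the running time

The bound $\tilde O(su)$ is tight up to logarithmic factors, for the elementary reason that the weights must be read.

▶ **Proposition 13.** *For all $s$, $u$ and $1\le n\le s/2$, a deterministic algorithm with a positive approximation ratio reads at least $su/2$ weights on some instance with these parameters.*

**Proof.** Take $s$ disjoint sets of size $u$ and the uniform matroid of rank $n$. Answer $0$ whenever a weight is read. If fewer than $su/2\le(s-n)u$ weights are read, some set outside the output contains an unread element. Give that element weight $1$ and all others weight $0$. The output then has value $0$, while the optimum is $1$. ◀

### A.3 Rank oracles and randomization

The term $s\min\{n,u\}$ arises only from repeated passes. It disappears if either of two additional resources is available.

▶ **Theorem 14.** *The approximation ratio of Theorem 12 is also achieved by:*

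*(a) a deterministic algorithm that uses a rank oracle and takes time $O(N\log^5N)$;*

*(b) a randomized algorithm that uses an independence oracle and meets the ratio whenever it halts, with expected time $O(N\log^4N)$ and $O(s\log^3N)$ queries in expectation.*

**Proof.** The analysis of the ratio uses Phase only through (4). It therefore suffices to give other procedures that return a base satisfying (4).

(a) Keep the tolls, bids and prices of Section 3. Maintain numbers $y(B)$, for $B\in\mathcal F$, such that $S$ is a base of maximum $y$-weight and
$$y(A)\ge p(A)\quad(A\in S),\qquad y(B)\le b(B)\quad(B\notin S).$$
Initially $y=p$ on $S$ and $y=0$ elsewhere. As long as one of these inequalities is strict, change the corresponding value of $y$ to make it an equality.

If $S$ ceases to have maximum weight, a single exchange restores this property, because only one weight has changed. If $y(B)$ was raised, we exchange $B$ with the lightest member of $C_S(B)$. If $y(A)$ was lowered, we exchange $A$ with the heaviest set not spanned by $S-A$. To find that set, sort $\mathcal F\setminus S$ by decreasing $y$ and binary search for the shortest prefix that has rank $n$ together with $S-A$.

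In both cases $b(B)\ge y(B)>y(A)\ge p(A)$, so the exchange is legal. Afterwards, restore any violated inequalities by raising $y$ on $S$ and lowering it elsewhere. This keeps $S$ of maximum weight.

An inequality becomes strict only when a bid or price changes, or when its set enters or leaves $S$. The proof of Lemma 10 bounds the number of these events by $O(N\log^3N)$, for any sequence of legal exchanges. Each event costs $O(\log N)$ time and rank queries, using search trees ordered by $y$.

At termination, $b\le y$ on all of $\mathcal F$ and $y=p$ on $S$. By Lemma 6,
$$\sum_{x\in\bigcup O}w(x)\beta(h_x)\le b(O)\le y(O)\le y(S)=p(S)\le m_S(S)+\Gamma(S)/2.$$
So $S$ satisfies (4).

(b) Here tolls are unnecessary. Define $g_S$ and $S^B$ as before, but with respect to $f_k$, so that (5) holds with $f_k$ in place of $f_1$. Each step chooses uniformly among $s+1$ options:

- For each $B\in\mathcal F$, one option replaces $S$ by $S^B$ if $g_S(B)>0$.
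- The last option computes a base $Q$ maximizing $m_S(Q)$, and returns $S$ if $m_S(Q)-m_S(S)\le\Gamma(S)$.

A returned base satisfies (4), because $\mathrm{gap}_k(S)\le m_S(O)-m_S(S)$.

Call $S$ *good* if the last option would return it. At a good base the phase ends with probability $1/(s+1)$. The expected number of steps taken at good bases is therefore at most $s+1$.

At any other base, (5) gives $\sum_Bg^+_S(B)>\Gamma(S)$, where $g_S^+=\max(g_S,0)$. The expected increase of $\log_2\Gamma$ in such a step is then at least
$$\frac1{s+1}\sum_B\log_2\Big(1+\frac{g_S^+(B)}{\Gamma(S)}\Big)\ge\frac1{s+1}\log_2\Big(1+\frac{\sum_Bg_S^+(B)}{\Gamma(S)}\Big)\ge\frac1{s+1}.$$
Since $\Gamma$ never decreases and lies in $[\eta,n+1]$, the expected number of steps is $O(s\log N)$.

We maintain the counts $h_x$, and keep $S$ sorted by $m_S$, as in Lemma 10. The option for $B$ costs $O(|B|\log^2N)$ time and $O(\log N)$ queries, including a charge for the later removal of $B$. Setting up and removing the initial sets costs $O(N\log^2N)$ in total. The last option costs $O(N\log N)$ time and $O(s)$ queries.

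Whatever the history, a step thus has expected cost $O((N/s)\log^2N)$ and makes $O(\log N)$ queries in expectation. Multiplying by the expected number of steps and by the $L+1$ phases gives the stated bounds. ◀
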